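# ON THE CONCENTRATION OF PENALIZED LIKELIHOOD ESTIMATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the penalized maximum likelihood estimate from independent observations when the model and the penalty are convex in a power $p^\alpha$ of the density. For $0<\alpha<1$, which covers penalties on the root density, we prove a two-sided exponential bound with no condition on entropy or on likelihood ratios. With probability at least $1-e^{-t}$, the Hellinger error is within $C\{\eta^{1/2}(t/n)^{1/4}+(t/n)^{1/2}\}$ of its median, where $\eta$ is the median of the population and empirical Hellinger errors combined. The first term is attained for $\alpha=1/2$, and the result is false for $\alpha=1$. If the bracketing entropy of a set that typically contains the estimate is controlled at one scale, the estimate concentrates on that set around a nonrandom function. Any error of larger order than that scale is then bias. This second result extends to $\alpha=1$ when the likelihood ratios are bounded above. When unit mass is imposed on a cone with a homogeneous penalty, the bounds hold on the event that the scaled penalty is below a constant, which is assumed to have probability at least $3/4$.

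*Key words and phrases:* Convexity, coupling, exponential bound, Hellinger distance, penalization.

## 1. Introduction

The accuracy of a penalized maximum likelihood estimate (PMLE) is usually assessed by comparing every candidate with the true density. Theorem 1 of Shen (1998) does this for a general penalty. It assumes that the bracketing entropies of the level sets of the penalty satisfy an integral inequality at a radius $\varepsilon$, and that the penalization coefficient is at most of order $\varepsilon^2$. With probability at least $1-7\exp(-cn\varepsilon^2)$, all candidates at Hellinger distance $\varepsilon$ or more then have exponentially small penalized likelihood ratios, so the PMLE is within $\varepsilon$ of the truth. This bound is one-sided and holds only up to constants. Its radius is set by the entropy integral, and can be of larger order than the actual error. In this article we show that, for a broad class of convex problems, the entropy condition can be dropped and the conclusion made two-sided.

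Two lines of work are relevant. The first bounds the error from above by a measure of complexity. Entropy integrals are used by Birgé and Massart (1993), Wong and Shen (1995), van de Geer (2000) and, recently, Kaji (2026). Han (2021) sharpens them for models with set structure. Other measures appear in Baraud and Birgé (2018), who cover maximum likelihood over convex sets of densities, and in Grünwald and Mehta (2019).

The second line, which is closer to ours, studies the fluctuations of the error. Chatterjee (2014) proved that the error of least squares over a convex set concentrates when the noise is Gaussian. This was sharpened and extended to convex penalties by van de Geer and Wainwright (2017); see also Bellec and Tsybakov (2017). The former authors also treat other losses, including the likelihood of an exponential family, under envelope, curvature and empirical process conditions. Kur, Putterman and Rakhlin (2023) proved that the variance of convex least squares is of minimax order, under boundedness or isoperimetry assumptions when the design is random. We know of no corresponding result that permits arbitrary, possibly vanishing, likelihood ratios.

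Our main result concerns models and penalties that are convex in $p^\alpha$ for some $0<\alpha<1$. This includes the root-density formulation of Good and Gaskins (1971) and the density example of Shen (1998). Every Hellinger-Lipschitz functional of the PMLE concentrates around its median, with constants depending only on $\alpha$. If unit mass is imposed, this holds on an observable event defined in Section 3. The exponential bound is therefore valid at the actual size of the error, measured both in the population and on the sample. A second result uses entropy at one scale to locate the estimate itself. In an example it gives a polynomially faster rate than any comparison with the true density can give. Convexity is essential to our arguments. For models that are not convex, we do not improve the theorem of Shen (1998).

Let $Y_1,\ldots,Y_n$ be independent, with laws $P_1,\ldots,P_n$ on a standard Borel space. Suppose $\bar P=n^{-1}\sum_iP_i$ has density $p_0$ with respect to a $\sigma$-finite measure $\mu$. Let $\Theta$ be a set of non-negative integrable functions, defined pointwise, which need not contain $p_0$. For a penalty $J:\Theta\to[0,\infty)$ and a coefficient $\lambda\ge0$, the PMLE $\hat p$ maximizes

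$$\tilde L_n(p)=\mathbb P_n\log p-\Phi(p),\qquad \Phi(p)=\int p\,d\mu+\lambda J(p), \tag{1.1}$$

where $\mathbb P_n$ is the empirical measure. If $\Theta$ consists of probability densities, the integral is constant and (1.1) is the usual criterion. Otherwise the integral replaces the constraint of unit mass, as in Silverman (1982). Models with a separate density for each observation are included by regarding $(i,Y_i)$ as the observation.

Throughout, we assume that almost surely a maximizer exists and is positive at the observations. We also assume that $\hat p(y)$ is jointly measurable in $y$ and the sample, and that the events considered are measurable. We write

$$h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2d\mu,\qquad h_n^2(p)=\mathbb P_n\Big(\frac{\sqrt p-\sqrt{p_0}}{\sqrt p+\sqrt{p_0}}\Big)^2,\qquad \rho^2=h^2(\hat p,p_0)+h_n^2(\hat p).$$

The bounded ratio in $h_n$ is that of Baraud and Birgé (2018). For fixed $p$, the mean of $h_n^2(p)$ is at most $h^2(p,p_0)$.

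Section 2 describes some consequences of the theory. Section 3 states the exponential bounds. Section 4 bounds the median of $\rho$ and shows the limits of the results. Section 5 verifies the examples, and Section 6 contains the proofs.

## 2. Examples

**Example 1. Sobolev penalty**

Let the observations be independent and identically distributed on $[0,1]^d$. Let $\Theta$ consist of the densities $p=\theta^2$ with $\theta\ge0$ in the Sobolev space $W^{m,\nu}$, where $1<\nu<\infty$ and $\min(\nu,2)m>d$. Let $J$ be the Sobolev seminorm of order $m$ of $\theta$, and suppose $p_0\in\Theta$. No lower bound on $p_0$ is assumed. Put $r_n=n^{-m/(2m+d)}$ and $\lambda=Ar_n^2$, with $A$ a sufficiently large constant. Shen (1998) obtained $h(\hat p,p_0)=O_p(r_n)$.

**Proposition 1.** *There are nonrandom numbers $M_n=O(r_n)$ such that*

$$h(\hat p,p_0)=M_n+O_p\big(r_n\,n^{-d/(8m+4d)}\big).$$

Thus the error is deterministic at the scale of the known rate.

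**Example 2. A divergent entropy integral**

Let the observations be uniform on the $d$-dimensional torus, so that $p_0=1$. Let $N$ be a translation-invariant seminorm on a space of continuous functions, vanishing on constants. Suppose $\{\theta:N(\theta)\le1,\|\theta\|_2\le1\}$ is compact in the supremum norm, with metric entropy $O(u^{-\beta})$ in that norm for some $\beta>0$. Take $\Theta=\{\theta^2:\theta\ge0,\ N(\theta)\le1\}$ and $J=0$ in (1.1).

**Proposition 2.** *There is a constant $C$, independent of $n$, such that for all $s\ge n^{-1/(2+\beta)}$,*

$$P\big(h(\hat p,p_0)>Cs\big)\le\exp(-ns^2).$$

*On the other hand, let $N$ be the Lipschitz seminorm, so that $\beta=d$. Then for large $n$ and every sample, some $p\in\Theta$ satisfies $h(p,p_0)\ge cn^{-1/(2d)}$ and $\tilde L_n(p)>\tilde L_n(p_0)$, where $c>0$ depends only on $d$.*

For $\beta>2$ the entropy integral gives only $n^{-1/(2\beta)}$. For the Lipschitz ball with $d\ge3$, the second assertion shows that no bound on the likelihood ratios against $p_0$ can yield the first. The proposition concerns the uniform density only, where symmetry removes the bias.

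**Example 3. Order restrictions**

Let $\Theta$ consist of the densities that are non-increasing for a given partial order, and let $J=0$. The entropy may be infinite at all small scales. The square roots of these densities generate a convex cone, so Theorem 1 below applies whenever the maximum likelihood estimate exists. It applies for every $p_0$, monotone or not.

## 3. Convergence Properties

**Assumption A.** For some $0<\alpha\le1$, one of the following holds.

(a) The set $\{p^\alpha:p\in\Theta\}$ is convex, and $J$ is a convex function of $p^\alpha$.

(b) $\Theta=\{p:p^\alpha\in\mathcal C,\ \int p\,d\mu=1\}$ and $J(p)=\Lambda(p^\alpha)$. Here $\mathcal C$ is a convex cone of non-negative functions in $L_{1/\alpha}(\mu)$, and $\Lambda\ge0$ is convex on $\mathcal C$ and positively homogeneous of degree $q\ge1$.

In case (a), let $G$ be the sure event. In case (b), let

$$G=\{2\alpha q\lambda J(\hat p)\le1\}.$$

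This event is observable, and its probability tends to one in the usual situation where $\lambda J(\hat p)\to0$. Put $\kappa=\min(\alpha,1-\alpha)/2$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\alpha$.

### 3.1. Bounds without entropy

**Theorem 1.** *Suppose Assumption A holds with $\alpha<1$, and $P(G)\ge3/4$. Let $\eta$ be a median of $\rho$, and for $t\ge1$ put*

$$\delta(t)=C\{\eta^{1/2}(t/n)^{1/4}+(t/n)^{1/2}\}.$$

*Let $Z$ be either $\rho$ or $F(\hat p)$, where $|F(p)-F(p')|\le h(p,p')$ on $\Theta$. If $M_Z$ is a median of $Z$, then*

$$P\big(G,\ |Z-M_Z|>\delta(t)\big)\le e^{-t}. \tag{3.1}$$

*Moreover, let $M$ be a median of $h(\hat p,p_0)$. Outside an event of probability at most $e^{-t}+P(G^c)$, we have for all $x\ge0$*

$$\sup_{\{p\in\Theta:\ |h(p,p_0)-M|\ge\delta(t)+x\}}\exp\big[n\{\tilde L_n(p)-\tilde L_n(\hat p)\}\big]\le\exp(-\kappa nx^2/\alpha). \tag{3.2}$$

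**Corollary 1.** *Under the assumptions of Theorem 1, for every $x\ge2\eta$,*

$$P\big(G,\ h(\hat p,p_0)>x\big)\le P(G,\ \rho>x)\le8\exp(-cnx^2). \tag{3.3}$$

Inequality (3.3) has the form of Corollary 1 of Shen (1998), with the entropy condition and the restriction on $\lambda$ replaced by $x\ge2\eta$. For the loss $\rho$ this requirement is also necessary up to a constant, since $P(\rho>x)<1/2$ forces $\eta\le x$. Any bound on $\rho$ in probability, however obtained, therefore yields an exponential bound.

Inequality (3.2) confines the penalized likelihood to a shell around $p_0$, whereas the earlier theorem confines it to a ball. The thickness of the shell is $o_p(\eta)$ when $n\eta^2\to\infty$. The denominator in (3.2) is the maximum rather than the value at $p_0$, and Proposition 2 shows that this cannot be avoided. Approximate maximizers are covered as well: on $G$, one with tolerance $a_n$ is within $(\alpha a_n/\kappa)^{1/2}$ of $\hat p$.

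For $\alpha=1$, the empirical error still concentrates once a preliminary bound is available.

**Theorem 2.** *Suppose Assumption A holds with $\alpha\le1$, and $P(G,\rho\le r)\ge3/4$. If $M'$ is a median of $h_n(\hat p)$, then for $t\ge1$,*

$$P\big(G,\ \rho\le r,\ |h_n(\hat p)-M'|>C\{r^{1/2}(t/n)^{1/4}+(t/n)^{1/2}\}\big)\le e^{-t}.$$

### 3.2. Entropy at a single scale

A bracket of size $\varepsilon$ is a set $\{p:l\le p\le u\}$, with $l\ge0$ and $h(l,u)\le\varepsilon$.

**Assumption B.** For some $\varepsilon\ge n^{-1/2}$, the set $\mathcal F\subset\Theta$ is covered by at most $\exp(n\varepsilon^2)$ brackets of size $\varepsilon$.

Typically $\mathcal F=\{J\le k\}$. Since entropy is monotone in the scale, the integral condition implies Assumption B up to constants. The converse fails in Example 2 when $\beta>2$. Assumption B is the bracketing version of the equation that usually determines the minimax rate (Yang and Barron (1999)).

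**Theorem 3.** *Suppose Assumptions A and B hold, and $P(G,\hat p\in\mathcal F)\ge1/2$. Fix $K\ge1$. If $\alpha=1$, suppose also that $p\le Kp_0$ for all $p\in\mathcal F$. Then there is a nonrandom $\bar p\in\mathcal F$ such that for all $s\ge\varepsilon$,*

$$P\big(G,\ \hat p\in\mathcal F,\ h(\hat p,\bar p)>C\{s+(sb)^{1/2}\}\big)\le\exp(-ns^2),$$

*where $b=\|(\sqrt{p_0/K}-\sqrt{\bar p})_+\|_{L_2(\mu)}\le h(\bar p,p_0)$, and $C$ depends only on $\alpha$ and $K$.*

Suppose $P(G,\hat p\in\mathcal F)\to1$. If the bias $h(\bar p,p_0)$ is $O(\varepsilon)$, the PMLE has rate $\varepsilon$. If the bias is of larger order, then $h(\hat p,p_0)/h(\bar p,p_0)\to1$ in probability. Thus any loss of rate relative to $\varepsilon$ is a deterministic bias. If $p_0\le K\bar p$, then $b=0$ and the random error is $O_p(\varepsilon)$ however large the bias. Theorem 3 is a likelihood counterpart of the variance bound of Kur, Putterman and Rakhlin (2023).

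## 4. The Median and the Role of Convexity

### 4.1. Bounds for the median

Let $\hat p^{(i)}$ be the PMLE after $Y_i$ is replaced by an independent copy, and put

$$\gamma_n=n^{-1}\sum_{i=1}^nE\{1-\hat p^{(i)}(Y_i)/\hat p(Y_i)\}_+ .$$

This is the average influence of an observation on its own fitted value.

**Theorem 4.** (i) *Under Assumption B, outside an event of probability at most $\exp(-4n\varepsilon^2)$, we have $h_n(p)\le C\{h(p,p_0)+\varepsilon\}$ for all $p\in\mathcal F$.*

(ii) *Under the assumptions of Theorem 1, if $p_0\in\Theta$, then*

$$\eta^2\le C\{\lambda J(p_0)+\gamma_n+P(G^c)\}.$$

Part (i) is standard. It shows that $\eta\le C(x+\varepsilon)$ whenever $\hat p\in\mathcal F$ and $h(\hat p,p_0)\le x$ with probability at least $3/4$. Rates obtained from entropy can therefore be inserted in Theorems 1 and 2.

Part (ii) uses the replace-one argument of stability theory (Bousquet and Elisseeff (2002)). With Corollary 1, it turns a bound on average influence into an exponential bound. For a simple illustration, let $\Theta$ contain all distributions on the integers, a model of infinite entropy, and let $J=0$. Then $n\gamma_n$ is at most the expected number of distinct values in the sample.

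### 4.2. Sharpness

**Theorem 5.** *In both parts below, the observations are identically distributed, $p_0\in\Theta$, and $C,c>0$ are absolute constants.*

(i) *Let $1\le t\le n$ and $0<\eta\le1/3$. There is a problem satisfying Assumption A(a) with $\alpha=1/2$, in which $\eta$ is a median of $\rho$, zero is a median of $h(\hat p,p_0)$, and*

$$P\big(h(\hat p,p_0)\ge\tfrac12\eta^{1/2}(t/n)^{1/4}\big)\ge e^{-Ct}.$$

(ii) *For every $n$ there is a convex set of probability densities, with $J=0$, for which $P(\rho=0)\ge1/2$ and $P(h(\hat p,p_0)=\sqrt2)\ge c$.*

By part (i), the first term of $\delta(t)$ cannot be reduced, and the empirical part of $\rho$ cannot be omitted. This differs from Gaussian least squares with a convex penalty, where the fluctuations are always $O(n^{-1/2})$. By part (ii), Theorem 1 fails for $\alpha=1$.

## 5. Applications

**Example 1. Sobolev penalty**

Assumption A(b) holds with $\alpha=1/2$ and $q=1$. By Proposition 1 and Theorem 3 of Shen (1998), there are constants $C$ and $k$ such that

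$$P\big(h(\hat p,p_0)\le Cr_n,\ J(\hat p)\le k\big)\to1.$$

Since $\lambda\to0$, we have $P(G)\to1$. The square roots of the members of $\mathcal F=\{J\le k\}$ are bounded in $W^{m,\nu}$, so their supremum-norm entropy is $O(u^{-d/m})$ (Birman and Solomjak (1967)). Hence Assumption B holds with $\varepsilon=O(r_n)$, and Theorem 4(i) gives $\eta=O(r_n)$. Now apply (3.1) with $F(p)=h(p,p_0)$, noting that $r_n^{1/2}n^{-1/4}=r_nn^{-d/(8m+4d)}$.

**Example 2. A divergent entropy integral**

Assumption A(a) holds with $\alpha=1/2$. Write $\hat\theta=\sqrt{\hat p}$. Any $\theta$ with $\|\theta\|_2>1$ is improved by rescaling it to norm one. Hence a maximizer exists and lies in $\mathcal F=\{\theta^2\in\Theta:\|\theta\|_2\le1\}$. It is unique by (6.5) below, so its law is translation invariant. Assumption B holds with $\varepsilon$ a constant multiple of $n^{-1/(2+\beta)}$.

Apply Theorem 3 with $K=1$ and $s=\varepsilon$. With probability at least $1-e^{-1}>1/2$,

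$$\|\hat\theta-\bar\theta\|_2\le\delta:=C\{\varepsilon+(\varepsilon\|\bar\theta-1\|_2)^{1/2}\},\qquad \bar\theta=\sqrt{\bar p}.$$

By invariance, the same is true with any translate of $\bar\theta$ in place of $\bar\theta$. The two events intersect, so each translate is within $2\delta$ of $\bar\theta$. Averaging over translations gives $\|\bar\theta-\int\bar\theta\|_2\le2\delta$.

Adding a positive constant to $\hat\theta$ cannot increase (1.1). Therefore $\mathbb P_n(1/\hat\theta)\le\int\hat\theta\le1$, and $\mathbb P_n\hat\theta\ge1$ by Jensen's inequality. Hoeffding's inequality on a supremum-norm $\varepsilon$-net gives $\mathbb P_n\hat\theta\le\int\hat\theta+C\varepsilon$ with probability at least $0.9$. It follows that $|\int\bar\theta-1|\le\delta+C\varepsilon$. Thus $\|\bar\theta-1\|_2\le3\delta+C\varepsilon$, which implies $\|\bar\theta-1\|_2\le C\varepsilon$. Theorem 3 with general $s$ now gives the first assertion.

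For the second, divide the torus into equal cubes, at least $2n$ and at most $C_dn$ in number. At least half have no observation in their interior. On each such cube let $\xi$ be half the distance to its boundary, and let $\xi=0$ elsewhere. Then $\int\xi$ and $\sup\xi$ are both of order $n^{-1/d}$.

Put $\chi(x)=\cos(2\pi x_1)$ and $\theta=1+z\chi-\xi$, where $z^2=\int\xi/4$ and $z\,\mathbb P_n\chi\ge0$. For large $n$, we have $\theta^2\in\Theta$ and $\|\theta-1\|_2\ge|z|/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\tilde L_n(\theta^2)-\tilde L_n(1)\ge-2z^2-\frac{z^2}2+\int\xi\,(2+2z\chi-\xi)\ge\int\xi-\frac52z^2>0.$$

## 6. Appendix

Fix $K\ge1$ and an integrable function $p_*$ with $p_0\le Kp_*$. On $\{p_0>0\}$ define

$$\psi_p=\frac{\sqrt p-\sqrt{p_*}}{\sqrt p+\sqrt{p_*}}=\tanh\Big(\frac14\log\frac p{p_*}\Big).$$

Let $\|\cdot\|_0$ be the norm of $L_2(\bar P)$, and $\|\cdot\|_y$ the empirical $L_2$ norm of a sample $y$. We use three elementary inequalities:

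$$\|\psi_p-\psi_{p'}\|_0\le2\sqrt K\,h(p,p'), \tag{6.1}$$

$$1-(p'/p)^\alpha\le4(|\psi_p|+|\psi_{p'}|)\qquad(p>0), \tag{6.2}$$

$$(p'/p)^\alpha+(p/p')^\alpha-2\ge16\alpha^2(\psi_p-\psi_{p'})^2\qquad(p,p'>0). \tag{6.3}$$

For (6.1), the derivative of $\psi_p$ with respect to $\sqrt p$ is at most $2/\sqrt{p_*}$. For (6.2), the left side is at most $(1-p_*/p)_++(1-p'/p_*)_+$, and $1-x^2\le4(1-x)/(1+x)$ on $[0,1]$. For (6.3), use $e^x+e^{-x}-2\ge x^2$ and the Lipschitz property of $\tanh$.

We remove from $G$ the null set on which $\hat p$ does not exist, or on which $\hat p$ or $p_0$ vanishes at an observation.

**Lemma 1.** *Under Assumption A, on $G$, every $p\in\Theta$ satisfies*

$$\mathbb P_n\{(p/\hat p)^\alpha-1\}+\kappa h^2(p,\hat p)\le\alpha\{\Phi(p)-\Phi(\hat p)\}. \tag{6.4}$$

*Consequently*

$$\tilde L_n(p)-\tilde L_n(\hat p)\le-\kappa h^2(p,\hat p)/\alpha. \tag{6.5}$$

**Proof.** Put $D=\int\{(1-\alpha)\hat p+\alpha p-\hat p^{1-\alpha}p^\alpha\}d\mu$, with $D=0$ if $\alpha=1$. For $\alpha\le1/2$, the inequality of the means gives $\hat p^{1-\alpha}p^\alpha\le(1-2\alpha)\hat p+2\alpha\sqrt{\hat pp}$. The case $\alpha>1/2$ is symmetric. Hence $D\ge2\kappa h^2(p,\hat p)$.

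Let $a_s=(1-s)\hat p^\alpha+sp^\alpha$. By convexity in $s$ and monotone convergence, the right derivative of $\alpha\int a_s^{1/\alpha}d\mu$ at zero is $\alpha\int(p-\hat p)d\mu-D$.

In case (a), $a_s^{1/\alpha}\in\Theta$, and its penalty is at most $(1-s)J(\hat p)+sJ(p)$. Compare its criterion with that of $\hat p$, divide by $s$, and let $s\downarrow0$. This gives

$$\mathbb P_n\{(p/\hat p)^\alpha-1\}+D\le\alpha\{\Phi(p)-\Phi(\hat p)\}.$$

In case (b), put $z_s=(\int a_s^{1/\alpha}d\mu)^\alpha=1-sD+o(s)$. Then $(a_s/z_s)^{1/\alpha}\in\Theta$, and its penalty is at most $z_s^{-q}\{(1-s)J(\hat p)+sJ(p)\}$. The same comparison gives

$$\mathbb P_n\{(p/\hat p)^\alpha-1\}+\{1-\alpha q\lambda J(\hat p)\}D\le\alpha\{\Phi(p)-\Phi(\hat p)\}.$$

On $G$ the coefficient of $D$ is at least $1/2$. This proves (6.4), and (6.5) follows from $\log x\le x-1$. ∎

The next lemma is the main step. Sequential coupling of conditioned laws is due to Marton (1996); see also Samson (2000). Here the coupling is modified so that, when two samples disagree in a coordinate, each of the two points acts as a new observation for the estimate computed from the other sample. This is what removes the need for a supremum over $\Theta$.

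**Lemma 2.** *Suppose Assumption A holds. Let $A,B\subset G$ have positive probability, and put $t=-\log\{P(A)P(B)\}$. Suppose $\|\psi_{\hat p(y)}\|_y\le r$ and $\|\psi_{\hat p(y)}\|_0\le r$ for every sample $y\in A\cup B$. Then there is a pair $(Y,Y')$ with marginal laws $P(\cdot|A)$ and $P(\cdot|B)$ such that, with $p=\hat p(Y)$ and $p'=\hat p(Y')$,*

$$E\Big[\kappa h^2(p,p')+\|\psi_p-\psi_{p'}\|_Y^2+\frac1n\sum_{i=1}^n\{\psi_p(Y_i)-\psi_{p'}(Y_i')\}^2\Big]\le C\Big(r\sqrt{\frac tn}+\frac tn\Big). \tag{6.6}$$

**Proof.** *Step 1: two samples.* Suppose $Y,Y'\in G$ agree outside an index set $I$. Put

$$S=\frac1n\sum_{i\in I}\{|\psi_p(Y_i)|+|\psi_{p'}(Y_i)|+|\psi_p(Y_i')|+|\psi_{p'}(Y_i')|\}.$$

Apply (6.4) to each sample, with the other estimate as the competitor, and add. The terms in $\Phi$ cancel, leaving

$$2\kappa h^2(p,p')+\frac1n\sum_{i=1}^n\{(p'/p)^\alpha(Y_i)+(p/p')^\alpha(Y_i')-2\}\le0.$$

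Using (6.3) for $i\notin I$ and (6.2) for $i\in I$, we obtain

$$2\kappa h^2(p,p')+\frac{16\alpha^2}n\sum_{i\notin I}(\psi_p-\psi_{p'})^2(Y_i)\le4S.$$

For the indices in $I$, note that $(x-x')^2\le2(|x|+|x'|)$ on $[-1,1]$. Hence the expression in brackets in (6.6) is at most $CS$. It remains to construct a coupling for which $ES$ is small.

*Step 2: the coupling.* We generate the pairs $(Y_i,Y_i')$ in order. Let $\mathcal H_i$ be the history after step $i$. Let $f_i$ be the conditional density, with respect to $P_i$, of the $i$th coordinate under $P(\cdot|A)$, given that the earlier coordinates are $Y_1,\ldots,Y_{i-1}$. Define $f_i'$ in the same way from $P(\cdot|B)$ and $Y_1',\ldots,Y_{i-1}'$. Put $\tau_i=\int(f_i-f_i')_+dP_i$.

If $\tau_i\le1/2$, let $g_i=\min(f_i,f_i')/(1-\tau_i)$ and

$$k_i(x,x')=(f_i-f_i')_+(x)\,g_i(x')+g_i(x)\,(f_i'-f_i)_+(x').$$

This has total mass $2\tau_i$. With probability $1-2\tau_i$, draw one point from $g_i$ and assign it to both $Y_i$ and $Y_i'$. Otherwise, put $i$ in $I$ and draw $(Y_i,Y_i')$ from the density proportional to $k_i$. If $\tau_i>1/2$, put $i$ in $I$ and draw the pair from $k_i(x,x')=f_i(x)f_i'(x')$.

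In both cases, given $\mathcal H_{i-1}$, the marginal densities are $f_i$ and $f_i'$. Thus $Y$ and $Y'$ have the required laws. Moreover, given $\mathcal H_i$, the law of $(Y'_{i+1},\ldots,Y_n')$ depends only on $(Y_1',\ldots,Y_i')$, and likewise for $Y$.

Let $\pi_i=(1-f_i'/f_i)_+$ and $\pi_i'=(1-f_i/f_i')_+$, each set to zero where its denominator vanishes. Since $g_i\le2\min(f_i,f_i')$, in both cases

$$k_i(x,x')\le2f_i(x)f_i'(x')\{\pi_i(x)+\pi_i'(x')+\tau_i\}. \tag{6.7}$$

Put $s_i=\|\sqrt{f_i}-1\|_{L_2(P_i)}+\|\sqrt{f_i'}-1\|_{L_2(P_i)}$. Then $\tau_i\le s_i$, and

$$\int\pi_i^2f_i\,dP_i\le4\int(\sqrt{f_i}-\sqrt{f_i'})^2dP_i\le4s_i^2.$$

The same holds for $\pi_i'$. The factor in braces in (6.7) therefore has $L_2$ norm at most $5s_i$ under the product density $f_i(x)f_i'(x')$.

For any probability density $f$, we have $\int(\sqrt f-1)^2dP_i\le\int f\log f\,dP_i$. The relative entropy of $P(\cdot|A)$ with respect to $P$ is $-\log P(A)$. The chain rule then gives

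$$\sum_iE\int(\sqrt{f_i}-1)^2dP_i\le t,\qquad\sum_iEs_i^2\le2t. \tag{6.8}$$

*Step 3: the expectation of $S$.* Let $U_i(x)=|\psi_{p'}(x)|+|\psi_{p'}(Y_i')|$. This depends only on $x$ and $Y'$. Let $H_i(x,x')$ be its conditional mean given $Y_1',\ldots,Y_{i-1}'$ and $Y_i'=x'$. By the property of the future coordinates noted in Step 2,

$$E[1\{i\in I\}U_i(Y_i)\mid\mathcal H_{i-1}]=\iint k_i(x,x')H_i(x,x')\,dP_i(x)\,dP_i(x').$$

By (6.7) and the Cauchy–Schwarz and Jensen inequalities,

$$E[1\{i\in I\}U_i(Y_i)]\le10\,(Es_i^2)^{1/2}\Big(E\int U_i^2f_i\,dP_i\Big)^{1/2}.$$

Since $f_i\le2+2(\sqrt{f_i}-1)^2$ and $|\psi_{p'}|\le1$,

$$\int U_i^2f_i\,dP_i\le2\psi_{p'}^2(Y_i')+4\int\psi_{p'}^2dP_i+4\int(\sqrt{f_i}-1)^2dP_i.$$

By the hypothesis on $B$ and (6.8), the expectations of these quantities sum to at most $6nr^2+4t$. The two terms of $S$ involving $\psi_p$ are treated symmetrically. Hence

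$$nES\le20(2t)^{1/2}(6nr^2+4t)^{1/2},$$

and (6.6) follows. ∎

**Proof of Theorem 1 and Corollary 1.** Take $p_*=p_0$ and $K=1$. Then $\|\psi_{\hat p}\|_0\le h(\hat p,p_0)\le\rho$ and $\|\psi_{\hat p}\|_Y=h_n(\hat p)\le\rho$. Also, $\rho$ is the norm of the vector

$$\big(\sqrt{\hat p}-\sqrt{p_0},\ n^{-1/2}\psi_{\hat p}(Y_1),\ldots,n^{-1/2}\psi_{\hat p}(Y_n)\big)$$

in $L_2(\mu)\oplus\mathbb R^n$. For either choice of $Z$, therefore,

$$|Z(Y)-Z(Y')|^2\le h^2(p,p')+n^{-1}\sum_i\{\psi_p(Y_i)-\psi_{p'}(Y_i')\}^2.$$

Since $\kappa>0$, Lemma 2 has the following consequence. If $A,B\subset G\cap\{\rho\le r\}$ have positive probability and $\inf_AZ-\sup_BZ\ge x>0$, then

$$x^2\le C_1\{r(u/n)^{1/2}+u/n\},\qquad u=-\log\{P(A)P(B)\}. \tag{6.9}$$

First take $Z=\rho$ and $B=G\cap\{\rho\le\eta\}$, so that $P(B)\ge1/4$. For $x\ge2\eta$ with $x>0$, let $A=G\cap\{x<\rho\le2x\}$. The gap between the two sets is at least $x/2$, and we may take $r=2x$. Then (6.9) gives $u\ge cnx^2$, so $P(A)\le4\exp(-cnx^2)$. Summing over $x,2x,4x,\ldots$ proves (3.3) when $cnx^2\ge1$. Otherwise (3.3) is trivial.

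Next let $t\ge1$. By (3.3), we can choose $r=2\eta+C_2(t/n)^{1/2}$ so that $P(G,\rho>r)\le e^{-t}/3\le1/8$. Put

$$B=G\cap\{\rho\le r,\ Z\le M_Z\},\qquad A=G\cap\{\rho\le r,\ Z>M_Z+\delta(t)\}.$$

Then $P(B)\ge1/8$. If $P(A)\ge e^{-t}/3$, we have $u\le t+\log24\le5t$. This contradicts (6.9) with $x=\delta(t)$ when the constant in $\delta(t)$ is large enough. Thus $P(A)<e^{-t}/3$. The same argument applies to $-Z$, and adding the three probabilities gives (3.1).

Finally, suppose $|h(\hat p,p_0)-M|\le\delta(t)$. Every $p$ in the supremum in (3.2) then satisfies $h(p,\hat p)\ge x$, and (6.5) applies. ∎

**Proof of Theorem 2.** For $Z=h_n(\hat p)$, the last term in (6.6) alone bounds $|Z(Y)-Z(Y')|^2$. Hence (6.9) holds even if $\kappa=0$. The set $B=G\cap\{\rho\le r,Z\le M'\}$ has probability at least $1/4$, and so does its counterpart with $Z\ge M'$. The argument for (3.1) now applies with the given $r$. ∎

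In the next two proofs we use the Chernoff bounds

$$P(\mathbb P_ng>2\bar Pg+x)\le e^{-nx},\qquad P(\mathbb P_ng<\bar Pg/2-x)\le e^{-nx}, \tag{6.10}$$

valid for $0\le g\le1$. They follow from $e^g\le1+2g$ and $e^{-g}\le1-g/2$.

**Proof of Theorem 3.** The choice of a cell of large probability follows Kur, Putterman and Rakhlin (2023). Constants may now depend on $K$.

Partition $\mathcal F$ into at most $e^{n\varepsilon^2}$ non-empty cells $\mathcal F_j$, $j\ge1$, each contained in a bracket $[l_j,u_j]$ of size $\varepsilon$. Choose $p_j\in\mathcal F_j$. Number the cells so that $P(G,\hat p\in\mathcal F_1)\ge e^{-n\varepsilon^2}/2$. Put

$$\bar p=p_1,\qquad p_*=\max(\bar p,p_0/K),\qquad h_j=h(p_j,\bar p).$$

Then $h(\bar p,p_*)=b$.

For $p\in\mathcal F_j$, the value of $\psi_p$ lies pointwise in the interval $I_j=[\psi_{l_j},\psi_{u_j}]$. Define the $[0,1]$-valued functions

$$g_j=\max(\psi_{l_j}^2,\psi_{u_j}^2),\qquad d_j=\operatorname{dist}^2(I_j,I_1)/4.$$

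By (6.1), the length of $I_j$ has $\|\cdot\|_0$ norm at most $2\sqrt K\varepsilon$, and $\bar Pg_j\le4K(h_j+b+\varepsilon)^2$. Let $\mathcal E$ be the event that, for all $j$,

$$\mathbb P_ng_j\le2\bar Pg_j+5s^2,\qquad\mathbb P_nd_j\ge\bar Pd_j/2-5s^2.$$

By (6.10), $P(\mathcal E^c)\le2e^{-4ns^2}$. Put $A_j=G\cap\mathcal E\cap\{\hat p\in\mathcal F_j\}$. Since $ns^2\ge1$,

$$P(A_1)\ge e^{-ns^2}/2-2e^{-4ns^2}\ge e^{-2ns^2}.$$

Suppose $P(A_j)\ge e^{-3ns^2}$. Lemma 2 applies to $A_j$ and $A_1$, with $t\le5ns^2$ and $r=C(h_j+b+s)$. The right side of (6.6) is then at most $Cs(h_j+b+s)$.

If $\alpha<1$, the left side of (6.6) is at least $\kappa(h_j-2\varepsilon)_+^2$.

If $\alpha=1$, the left side is at least $2\bar Pd_j-20s^2$, because $Y\in\mathcal E$. In this case $p_j,\bar p\le Kp_0$ and $p_0/K\le p_*\le Kp_0$, so

$$|\psi_{p_j}-\psi_{\bar p}|=\frac{2\sqrt{p_*}\,|\sqrt{p_j}-\sqrt{\bar p}|}{(\sqrt{p_j}+\sqrt{p_*})(\sqrt{\bar p}+\sqrt{p_*})}\ge\frac{|\sqrt{p_j}-\sqrt{\bar p}|}{2K^{3/2}\sqrt{p_0}}.$$

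Both $p_j$ and $\bar p$ vanish where $p_0$ does. Hence $2(\bar Pd_j)^{1/2}\ge h_j/(2K^{3/2})-4\sqrt K\varepsilon$.

In either case $h_j^2\le Cs(h_j+b+s)$, so that $h_j\le C\{s+(sb)^{1/2}\}$. The events $A_j$ for which this last bound fails have total probability at most $e^{ns^2}e^{-3ns^2}$. On $A_j$ we have $h(\hat p,\bar p)\le h_j+\varepsilon$. The theorem follows, since $e^{-2ns^2}+2e^{-4ns^2}\le e^{-ns^2}$. ∎

**Proof of Theorem 4.** For (i), take $p_*=p_0$ and $K=1$, and define $g_j$ from the brackets as above. For $p$ in the $j$th bracket, $h_n^2(p)\le\mathbb P_ng_j$ and $\bar Pg_j\le4\{h(p,p_0)+\varepsilon\}^2$. Apply the first bound in (6.10) with $x=5\varepsilon^2$ to each $j$.

For (ii), let $\varphi_p=(p^\alpha-p_0^\alpha)/(p^\alpha+p_0^\alpha)$ on $\{p_0>0\}$. At the observations,

$$(p_0/\hat p)^\alpha-1=-2\varphi_{\hat p}/(1+\varphi_{\hat p})\ge-2\varphi_{\hat p}+\varphi_{\hat p}^2.$$

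Also $2\varphi_{\hat p}\le(\hat p/p_0)^\alpha-1$, so Young's inequality gives $2\bar P\varphi_{\hat p}\le\alpha(\int\hat p\,d\mu-1)$. Inserting these in (6.4) with $p=p_0$, we find that on $G$,

$$\mathbb P_n\varphi_{\hat p}^2+\kappa h^2(\hat p,p_0)\le\alpha\lambda J(p_0)+2(\mathbb P_n-\bar P)\varphi_{\hat p}.$$

Concavity of $\tanh$ on $[0,\infty)$ gives $|\varphi_p|\ge\min(1,2\alpha)|\psi_p|$ with $p_*=p_0$. The left side is therefore at least $c\rho^2$.

Exchanging $Y_i$ with its independent copy shows that

$$E(\mathbb P_n-\bar P)\varphi_{\hat p}=n^{-1}\sum_iE\{\varphi_{\hat p}(Y_i)-\varphi_{\hat p^{(i)}}(Y_i)\}\le2\gamma_n,$$

because $\varphi_p-\varphi_{p'}\le2(1-p'/p)_+$ for $p>0$. As $|\varphi_p|\le1$, we obtain

$$E(\rho^21_G)\le C\{\lambda J(p_0)+\gamma_n+P(G^c)\}.$$

Finally, $P(G,\rho\ge\eta)\ge1/4$, so $\eta^2\le4E(\rho^21_G)$. ∎

**Proof of Theorem 5.** Let the sample space be $[0,1]\cup\{2\}$, and let $\mu$ be Lebesgue measure plus a unit mass at 2. Let $p_0$ be the indicator of $[0,1]$. Put $\sigma=1$ on $[0,1/2]$ and $\sigma=-1$ on $(1/2,1]$, and let $T=\sum_i\sigma(Y_i)$. The observations are almost surely distinct. We have $P(T\le0)\ge1/2$, and the standard binomial lower bound gives $P(T\ge\sqrt{nt})\ge e^{-Ct}$ for $1\le t\le n$.

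(i) Let $v=2\eta/(1-\eta)\le1$ and $w^2=v(t/n)^{1/2}/4$. Let $\Theta$ consist of the functions $\theta^2$ such that $\theta(2)=wz$ for some $z\in[0,1]$, and $\theta\ge1$ on $[0,1]$ with equality outside a finite set. Define

$$n\lambda J(\theta^2)=\frac2{1+v}\sum_{y\in[0,1]}\Big\{\theta(y)-1-\frac v2\big(1+z\sigma(y)\big)\Big\}_+ .$$

The sum has finitely many non-zero terms and is convex in $\theta$. For each $z$, the criterion is maximized by $\theta(Y_i)=1+v$ for all $i$. Thus $h_n(\hat p)=v/(2+v)=\eta$.

Up to an additive constant, the maximized value of $n\tilde L_n$ is $zvT/(1+v)-nw^2z^2$. The optimal $z$ is therefore

$$\hat z=\min\Big(1,\frac{vT_+}{2(1+v)nw^2}\Big),$$

and $h(\hat p,p_0)=w\hat z$. This is zero when $T\le0$. When $T\ge\sqrt{nt}$, it equals $w\ge\frac12\eta^{1/2}(t/n)^{1/4}$.

(ii) Let $\tau=1/(2\sqrt n)$. Let $\Theta$ consist of the functions $p$ with $p(2)=z\in[0,1]$, with $0\le p\le1+\tau z\sigma$ on $[0,1]$, and with $p=1-z$ on $[0,1]$ outside a finite set. This is a convex set of probability densities. For given $z$, the maximal log-likelihood is $\sum_i\log\{1+\tau z\sigma(Y_i)\}$. Hence $\hat z=\min\{1,T_+/(n\tau)\}$. If $T\le0$, then $\rho=0$. If $T\ge\sqrt n$, then $\hat z=1$ and $h(\hat p,p_0)=\sqrt2$. ∎
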